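\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}{\mathbf}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\At}{\widetilde{\mathbf{A}}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\Up}{\mathbf{\Upsilon}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Average Controllability of Coarsely Measured Block Models:\\ A Short Proof via the Perron Vector}
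\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Ghoroghchian, Anguluri, Dasarathy and Draper, which bounds the error made when the average controllability of a stochastic block model network is computed from a coarse summary. Their bound contains a coverage term that never becomes small. We give a short proof of a stronger bound without that term. Fix the community proportions, a primitive connectivity pattern and the normalization constant of the dynamics. Measure $m$ disjoint groups of equal size, chosen independently of the edges. Then, with probability at least $1-2e^{-m}$, the normalized $\ell_1$ error of the reduced-order model is $\mathcal{O}(1/(\rho_n\sqrt m)+\sigma)$. Here $\rho_n$ is the density parameter and $\sigma$ measures the overlap and imbalance of the groups relative to the communities. The proof rests on one deterministic lemma, which shows that the controllability vector is, after shifting and rescaling, close to a squared Perron vector. The same lemma bounds the error of the learning-based estimator in terms of the errors of its inputs.
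\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns linear dynamics on a network that can be observed only at low resolution. One sees average connection strengths between groups of nodes and wants to compare the influence of these groups as control inputs. Ghoroghchian, Anguluri, Dasarathy and Draper \cite{GADD}, motivated by brain stimulation, posed this problem for networks drawn from a stochastic block model (SBM). Their main theorem \cite[Theorem 1]{GADD} compares the true average controllabilities with those of a \emph{passively reduced-order model} (PROM), which runs the dynamics on the coarse matrix itself. A companion result \cite[Theorem 2]{GADD} treats an estimator built from learned block parameters.

The argument in \cite{GADD} compares Gramians. It needs entrywise concentration of squared adjacency matrices, done separately at the two scales, as well as closed forms for the Gramians of the mean matrices and a perturbation expansion of a matrix resolvent.

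We avoid all of these steps. The system matrix is $\A/(\epsilon+\rho(\A))$ with $\epsilon$ fixed, so its top eigenvalue approaches one as the network grows, while the other eigenvalues stay away from $\pm1$. The Gramian is therefore dominated by one mode. The error metric is scale invariant, so the weight of that mode cancels and only its eigenvector matters. Under the model of Section~\ref{sec:prelim}, this gives the following results.

\begin{enumerate}
\item In Section~\ref{sec:prom} we give a two-term bound on the PROM error, valid for all network sizes. It implies \cite[Theorem 1]{GADD} with no added hypothesis, and shows that three of the five terms in that theorem can be deleted.
\item In Section~\ref{sec:learn} we bound the error of the learning-based estimator for arbitrary parameter estimates. The coverage term is replaced by $1/(\rho_n\sqrt{mr})$, where $r$ is the group size. The error in the connection probabilities is measured relative to $\rho_n$.
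\end{enumerate}
The proofs are in the appendix. They use no result of \cite{GADD}.

\subsection{Related work}

\textit{Coarsely Measured Networks}: The coarsened SBM comes from \cite{GDD}. The controllability problem, both estimators and the error metric are taken from \cite{GADD}, whose learning step uses the algorithm of \cite{MSC}. We know of no later proof or simplification of the bounds in \cite{GADD}.

\textit{Limits of Centrality Measures}: Average controllability is a diagonal entry of a resolvent. Benzi and Klymko \cite[Theorem 5.1 and its proof]{BK} show that, on a fixed primitive graph, such entries tend after rescaling to the squared Perron vector as the parameter approaches the pole. Dividing the spectral expansion by its leading coefficient is their device. Lemma~\ref{lem:mode} is a quantitative version whose constant does not depend on the dimension.

\textit{Eigenvectors of Random Graphs}: Concentration of eigenvector centrality in block models and graphons was proved in \cite{Das,APSS}. Our eigenvector estimate is the one-vector case of the Davis--Kahan argument \cite{DK}, and our norm estimate is the usual net argument \cite{Ver}. Both are written out below. What we add is the reduction of the coarse controllability problem to these tools.

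\medskip
\noindent\textbf{Notation}: Squares, square roots, absolute values and inequalities of vectors are entrywise. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\rho(\cdot)$ is the spectral radius, and $\diag(\cdot)$ is the vector of diagonal entries. The largest, the smallest and the sum of the absolute entries are $\|\cdot\|_{\max}$, $\|\cdot\|_{\min}$ and $\|\cdot\|_{1,1}$. We put $\Nm(\mb a)=\mb a/\|\mb a\|_1$, with $\Nm(\mb 0)=\mb 0$. The letter $C$ denotes a constant that depends only on the fixed parameters $K,\D,\Q_\circ,\epsilon$ defined below, and may change from line to line.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

This section recalls the model of \cite{GADD} and the statement to be proved.

\subsection{Dynamics and average controllability}

Fix $\epsilon>0$. A symmetric matrix $\M$ defines the stable system $\mb x[t+1]=\M_{\rm nom}\mb x[t]+\mb B\mb u[t]$, where $\M_{\rm nom}=\M/(\epsilon+\rho(\M))$. Its \emph{average controllability} is the trace of the Gramian $\sum_{\ell\ge0}\M_{\rm nom}^\ell\mb B\mb B^\T\M_{\rm nom}^\ell$. When only node $v$ is actuated, with unit gain, this trace is $1+[\g(\M)]_v$, where
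\begin{equation}\label{eq:g}
\g(\M)\triangleq\diag\Big(\sum_{\ell\ge1}\M_{\rm nom}^{2\ell}\Big)\ge\mb 0 .
\end{equation}

\subsection{The block model}

The $n$ nodes are split into $K$ communities with fixed proportions $d_1,\dots,d_K>0$, the smallest being $d_{\min}$. Let $\mb P\in\{0,1\}^{K\times n}$ be the membership matrix, so that $\D\triangleq\mb P\mb P^\T/n=\mathrm{Diag}(d_1,\dots,d_K)$. Let $\Q=\rho_n\Q_\circ$, where $\rho_n\in(0,1]$ and $\Q_\circ\in[0,1]^{K\times K}$ is fixed and symmetric. The adjacency matrix $\A$ is symmetric, has independent Bernoulli entries on and above the diagonal, and has mean $\mb P^\T\Q\mb P$. Excluding self-loops changes only constants (see Appendix~\ref{app:random}).

\begin{assump}[\textbf{Primitivity}]\label{as:prim}
Some power of $\Q_\circ$ has only positive entries.
\end{assump}

This is implicit in \cite{GADD}. The bounds there divide by $\|\Q\D\Q\|_{\min}$, so they are finite only if $\Q_\circ^2$ has positive entries. That paper also assumes $\rho_n\sqrt n\to\infty$, which we do not need to impose.

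Put $\Hm=\D^{1/2}\Q_\circ\D^{1/2}$ and $\mu=\|\Hm\|_2\le\|\Hm\|_F\le1$. By the Perron--Frobenius theorem for primitive matrices \cite{HJ}, $\mu$ is a simple eigenvalue of $\Hm$ with a unit eigenvector $\mb h>\mb 0$. Moreover, for some $\gamma\in(0,\mu]$, all other eigenvalues have modulus at most $\mu-\gamma$. We write
\[
\z\triangleq\D^{-1/2}\mb h ,\qquad z_{\min}\triangleq\min_k z_k>0 .
\]

\subsection{Coarse Measurements}

Let $\mathcal K_1,\dots,\mathcal K_m$ be disjoint groups of $r$ nodes each, so $mr\le n$. The groups are deterministic. Groups drawn independently of the edges are covered by conditioning. Define $\W\in\mathbb R^{m\times n}$ by $\W_{iv}=1/r$ for $v\in\mathcal K_i$ and $\W_{iv}=0$ otherwise, and set
\[
\At\triangleq\W\A\W^\T,\qquad \Ph\triangleq\W\mb P^\T,\qquad
\sigma\triangleq\Big\|\D-\frac{\Ph^\T\Ph}{m}\Big\|_{\max}.
\]
Each row of $\Ph$ is a probability vector, and $\mathbb E\At=\Ph\Q\Ph^\T$. The fine graph is itself a coarse summary: the choice $\W=\mb I$ gives $m=n$, $r=1$, $\Ph=\mb P^\T$ and $\sigma=0$.

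\subsection{Problem Statement}

Let the $i$-th entry of $\bth_{\rm group}$ be the average controllability of $\A$ with $\mb B=\mathrm{Diag}(\W_{i1},\dots,\W_{in})$. It equals $r^{-2}\sum_{v\in\mathcal K_i}(1+[\g(\A)]_v)$. Let the $i$-th entry of $\bth_{\rm coarse}$ be the average controllability of $\At$ with $\mb B$ the $i$-th standard basis vector. Then $r\bth_{\rm group}-\mb 1=\W\g(\A)$ and $\bth_{\rm coarse}-\mb 1=\g(\At)$, so the PROM error is
\begin{equation}\label{eq:Delta}
\Delta(\A,\At)\triangleq\big\|\Nm(r\bth_{\rm group}-\mb 1)-\Nm(\bth_{\rm coarse}-\mb 1)\big\|_1
=\big\|\Nm(\W\g(\A))-\Nm(\g(\At))\big\|_1 .
\end{equation}

Theorem 1 of \cite{GADD} states that, for fixed $\delta\in(0,1)$ and all large $n$ and $m$, with probability at least $1-3\delta$,
\begin{equation}\label{eq:orig}
\Delta(\A,\At)=\mathcal O\bigg(\frac{\eta}{\rho_n}+\frac{\tilde\eta}{\rho_n}+\sqrt{\frac n{mr}}\sqrt{\frac{\log(1/\delta)}2}
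+\frac{\|\Ph\,\diag(\Up)-\diag(\Ph\Up\Ph^\T)\|_1}{m}+\sigma\bigg),
\end{equation}
where
\[
\eta=\frac{\sqrt{\log(n^2/\delta)/(2n)}}{\|\Q\D\Q\|_{\min}},\qquad
\tilde\eta=\frac{\sqrt{\log(m^2/\delta)/(2m)}}{\|\Q(\Ph^\T\Ph/m)\Q\|_{\min}},
\]
and
\begin{equation}\label{eq:Ups}
\Up=\D^{-1/2}\Bigg(\bigg[\mb I-\Big(\frac{\D^{1/2}\Q\D^{1/2}}{\epsilon/n+\rho(\Q\D)}\Big)^2\bigg]^{-1}-\mb I\Bigg)\D^{-1/2}.
\end{equation}

\begin{remark}[\textbf{The coverage term}]\label{rem:trivial}
Read literally, \eqref{eq:orig} has a one-line proof. Only $\delta<1/2$ needs to be considered, and then the third term exceeds $1/2$ because $mr\le n$, whereas $\Delta\le2$ always. This says nothing about the intended conclusion, which is that the error becomes small. Our goal is therefore to prove \eqref{eq:orig} \emph{without} the coverage term.
\end{remark}

\section{Bounding the Error: PROM-based Approach}\label{sec:prom}

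The following deterministic lemma is the core of the paper. It says that if $\M$ is close to a large multiple of a nearly isometric copy of $\Hm$, then $\g(\M)$ is nearly proportional to the square of the corresponding copy of $\mb h$.

\begin{lemma}[\textbf{One mode dominates}]\label{lem:mode}
Let Assumption~\ref{as:prim} hold. Let $\M\in\mathbb R^{N\times N}$ be symmetric, let $\F\in\mathbb R^{N\times K}$ have nonnegative entries, and let $s>0$. Suppose that
\[
\xi\triangleq\|\M/s-\F\Hm\F^\T\|_2+\|\F^\T\F-\mb I\|_2+s^{-3/2}\|\M\|_F\le\gamma/16 .
\]
Then $\|\sqrt{c\,\g(\M)}-\F\mb h\|_2\le C\xi$ for some scalar $c=c(\M)>0$.
\end{lemma}

Applied to $\A$ and to $\At$, the lemma shows that the two normalized vectors in \eqref{eq:Delta} are close to $\Nm(\Ph\z^2)$ and $\Nm((\Ph\z)^2)$. Thus the fine system squares the Perron vector and then averages over each group, while the PROM averages first and then squares. The difference is a variance, which $\sigma$ controls.

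\begin{thm}[\textbf{$\ell_1$ error of the PROM}]\label{thm:prom}
Under Assumption~\ref{as:prim}, for all $n$, $m$, $r$ and $\rho_n$, with probability at least $1-2e^{-m}$,
\[
\Delta(\A,\At)\le C\Big(\frac1{\rho_n\sqrt m}+\sigma\Big).
\]
\end{thm}

So the error tends to zero in probability whenever $\rho_n\sqrt m\to\infty$ and $\sigma\to0$, however small the measured fraction $mr/n$ is.

\begin{cor}[\textbf{Theorem 1 of \cite{GADD}}]\label{cor:orig}
Let $\delta\in(0,1)$ and $m\ge\max\{3,\log(1/\delta)\}$. Then \eqref{eq:orig} holds with probability at least $1-3\delta$. Whenever $\eta$ is finite, it holds with only the terms $\tilde\eta/\rho_n$ and $\sigma$ retained.
\end{cor}

\begin{remark}[\textbf{Why we rescale first}]
The appendix of \cite{GADD} treats $(1-\|\A_{\rm nom}\|_2^2)^{-1}$ and $\|\Up\|_{\max}$ as bounded. For fixed $\epsilon$ they are not. The first is at least $\rho(\A)/(2\epsilon)$, and $\tr(\D\Up)\ge\lambda^2/(\epsilon(2\lambda+\epsilon))$ with $\lambda=n\rho_n\mu$. This growth is what makes one mode dominate, and the scalar $c$ in Lemma~\ref{lem:mode} absorbs it.
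\end{remark}

\section{Bounding the Error: Learning-based Approach}\label{sec:learn}

Let $\hat\Ph\in\mathbb R^{m\times K}$, a symmetric $\hat\Q$ and a positive diagonal $\hat\D$ be estimates of $\Ph$, $\Q$ and $\D$. They may depend on the data in any way. Define $\hat\Up$ by substituting $\hat\Q$ and $\hat\D$ in \eqref{eq:Ups}.\footnote{In \cite{GADD} the estimated normalization factor is printed as $\epsilon/n+\rho(\hat\Q\hat\D)$, without the reciprocal, and multiplies a matrix written $\hat\Q_\circ$. We use the reading under which exact estimates return $\Up$.} The estimator of \cite{GADD} and its error are
\[
\hat\bth_{\rm group}\triangleq\mb 1+\hat\Ph\,\diag(\hat\Up),\qquad
\widehat\Delta\triangleq\big\|\Nm(\hat\bth_{\rm group}-\mb 1)-\Nm(r\bth_{\rm group}-\mb 1)\big\|_1 .
\]

\begin{thm}[\textbf{$\ell_1$ error of the learned estimate}]\label{thm:learn}
Under Assumption~\ref{as:prim}, with probability at least $1-e^{-n}$, all such estimates satisfy
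\[
\widehat\Delta\le C\bigg(\frac1{\rho_n\sqrt{mr}}+\frac{\|\hat\Ph-\Ph\|_{1,1}}m+\frac{\|\hat\Q-\Q\|_{\max}}{\rho_n}+\|\hat\D-\D\|_{\max}\bigg).
\]
\end{thm}

The bound in \cite[Theorem 2]{GADD}, stated with probability $1-2\delta$, differs in two places. In place of our first term it has $\eta/\rho_n$ plus the coverage term. Ours equals $\sqrt{n/(mr)}$ times $1/(\rho_n\sqrt n)$, a factor that vanishes under the scaling assumed there. It also has $\|\hat\Q-\Q\|_{\max}$ without division by $\rho_n$, although the proof there perturbs $\Q_\circ$, which corresponds to our relative error. Theorem~\ref{thm:learn} is therefore not a term-by-term improvement when $\rho_n\to0$. The printed statement nevertheless holds in every regime, by the argument of Remark~\ref{rem:trivial}, since $\widehat\Delta\le2$.

\section{Conclusion and Future work}

For a fixed primitive block structure and fixed $\epsilon$, one lemma about the Perron vector handles the fine system, the coarse system and the learned model. It yields the PROM theorem of \cite{GADD} with no coverage requirement. We have not optimized the dependence on $\rho_n$ or bounded the input errors of any particular learning algorithm. Normalizations with $\epsilon$ comparable to $\rho(\A)$ would need a different argument, because a single mode need no longer dominate.

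\appendix
\section{Appendix}

\noindent\textbf{Standard facts}: Besides the Perron--Frobenius theorem, we use the following.
\begin{enumerate}
\item \emph{Weyl's inequality} \cite{HJ}. The ordered eigenvalues of symmetric matrices $\mb X$ and $\mb Y$ differ by at most $\|\mb X-\mb Y\|_2$.
\item \emph{Hoeffding's inequality} \cite{Hoe}. If $S$ is a sum of independent variables lying in intervals of lengths $l_i$, then $\mathbb P(|S-\mathbb ES|\ge a)\le2\exp(-2a^2/\sum_il_i^2)$.
\item \emph{Nets} \cite[Sections 4.2 and 4.4]{Ver}. There is a set of at most $9^m$ unit vectors $\mb y\in\mathbb R^m$ (a $1/4$-net of the sphere) such that $\|\mb X\|_2\le2\max_{\mb y}|\mb y^\T\mb X\mb y|$ for every symmetric $\mb X$.
\end{enumerate}
We also need two normalization inequalities. For $\mb b\ne\mb 0$,
\begin{equation}\label{eq:norm}
\|\Nm(\mb a)-\Nm(\mb b)\|_1\le\frac{2\|\mb a-\mb b\|_1}{\|\mb b\|_1},\qquad
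\|\Nm(\mb a^2)-\Nm(\mb b^2)\|_1\le\frac{4\|\mb a-\mb b\|_2}{\|\mb b\|_2}.
\end{equation}
Both are clear for $\mb a=\mb 0$. Otherwise, in any norm, $\mb a/\|\mb a\|$ and $\mb b/\|\mb b\|$ are each within $\|\mb a-\mb b\|/\|\mb b\|$ of $\mb a/\|\mb b\|$. This gives the first inequality, a form of which also appears in \cite{GADD}. It gives the second because Euclidean unit vectors satisfy $\|\mb a^2-\mb b^2\|_1\le\|\mb a-\mb b\|_2\|\mb a+\mb b\|_2\le2\|\mb a-\mb b\|_2$.

\subsection{Proof of Lemma~\ref{lem:mode}}

\emph{The top eigenvector.} The matrix $\U=\F(\F^\T\F)^{-1/2}$ has orthonormal columns, and $\|\F-\U\|_2=\|(\F^\T\F)^{1/2}-\mb I\|_2\le\xi$. Since $\|\Hm\|_2\le1$ and $\|\F\|_2\le2$,
\[
\|\M/s-\U\Hm\U^\T\|_2\le4\xi\le\gamma/4 .
\]
The spectrum of $\U\Hm\U^\T$ is that of $\Hm$ padded with zeros, and $\mb u=\U\mb h$ is a unit eigenvector for $\mu$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\M$, with orthonormal eigenvectors $\mb v_j$ and $\mb u^\T\mb v_1\ge0$. By Weyl's inequality,
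\begin{equation}\label{eq:gap}
\lambda_1\ge(\mu-\gamma/4)s,\qquad|\lambda_j|\le(\mu-3\gamma/4)s\quad(j\ge2).
\end{equation}
Expanding $\mb u$ in the basis $(\mb v_j)$ gives
\[
4\xi\ge\|(\M/s-\mu\mb I)\mb u\|_2\ge\tfrac{3\gamma}4\sqrt{1-(\mb u^\T\mb v_1)^2}\ge\tfrac\gamma2\|\mb v_1-\mb u\|_2 ,
\]
where the last step uses $\|\mb v_1-\mb u\|_2^2=2(1-\mb u^\T\mb v_1)$. Since $\F\mb h\ge\mb 0$,
\begin{equation}\label{eq:vec}
\big\||\mb v_1|-\F\mb h\big\|_2\le\|\mb v_1-\F\mb h\|_2\le8\xi/\gamma+\xi .
\end{equation}

\emph{The other modes.} By \eqref{eq:gap}, $\rho(\M)=\lambda_1$. Summing the geometric series in \eqref{eq:g} gives
\[
\g(\M)=\sum_jf_j\mb v_j^2,\qquad f_j=\frac{\lambda_j^2}{(\lambda_1+\epsilon)^2-\lambda_j^2}.
\]
For $j\ge2$, \eqref{eq:gap} shows that $\lambda_1\ge\lambda_1-|\lambda_j|\ge\gamma s/2$, so
\[
\frac{f_j}{f_1}=\frac{\lambda_j^2}{\lambda_1^2}\cdot\frac{\epsilon}{\lambda_1+\epsilon-|\lambda_j|}\cdot\frac{2\lambda_1+\epsilon}{\lambda_1+\epsilon+|\lambda_j|}\le\frac{16\epsilon\lambda_j^2}{\gamma^3s^3}.
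\]
Take $c=1/f_1$ and use $\sum_j\lambda_j^2=\|\M\|_F^2\le s^3\xi^2$. Then $c\,\g(\M)=\mb v_1^2+\mb q$, where $\mb q\ge\mb 0$ and $\|\mb q\|_1\le16\epsilon\xi^2/\gamma^3$. As $\mb 0\le\sqrt{\mb v_1^2+\mb q}-|\mb v_1|\le\sqrt{\mb q}$, we get
\[
\big\|\sqrt{c\,\g(\M)}-|\mb v_1|\big\|_2\le\|\mb q\|_1^{1/2}\le C\xi .
\]
Adding \eqref{eq:vec} proves the lemma.\qed

\subsection{Lemma and Proof: The Coarse and the Fine System}\label{app:random}

Put $\kappa=\gamma d_{\min}/(112K)$.

\begin{lemma}[\textbf{Controllability at both scales}]\label{lem:random}
Let Assumption~\ref{as:prim} hold, and put $t=1/(\rho_n\sqrt m)$.
\begin{enumerate}
\item[(a)] If $t+\sigma\le\kappa$, then $\|\Nm(\g(\At))-\Nm((\Ph\z)^2)\|_1\le C(t+\sigma)$ with probability at least $1-e^{-m}$.
\item[(b)] If $1/(\rho_n\sqrt n)\le\kappa$, then $\|\Nm(\W\g(\A))-\Nm(\Ph\z^2)\|_1\le Ct/\sqrt r$ with probability at least $1-e^{-n}$.
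\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries $\At_{ij}$ with $i\le j$ lie in $[0,1]$, and they are independent because the groups are disjoint. For a unit vector $\mb y$, the form $\mb y^\T\At\mb y$ is thus a sum of independent terms whose squared ranges total at most $\sum_iy_i^4+4\sum_{i<j}y_i^2y_j^2\le2$. By Hoeffding's inequality with $a=2\sqrt m$ and a union bound over the net,
\begin{equation}\label{eq:conc}
\|\At-\Ph\Q\Ph^\T\|_2\le4\sqrt m
\end{equation}
except with probability at most $2\cdot9^me^{-4m}\le e^{-m}$.\footnote{Without self-loops, $\mathbb E\At$ changes by a diagonal matrix of norm at most $1$. Then \eqref{eq:conc} holds with $5$ in place of $4$, and only $\kappa$ and $C$ change.}

On this event, apply Lemma~\ref{lem:mode} with $\M=\At$, $s=m\rho_n$ and $\F=\Ph\D^{-1/2}/\sqrt m$. Here $s\F\Hm\F^\T=\Ph\Q\Ph^\T$, a matrix with entries at most $\rho_n$. Hence
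\begin{gather*}
\|\M/s-\F\Hm\F^\T\|_2\le4t,\qquad \|\F^\T\F-\mb I\|_2\le K\sigma/d_{\min},\\
s^{-3}\|\M\|_F^2\le s^{-3}\,\mb 1^\T\At\mb 1\le s^{-3}(m^2\rho_n+4m^{3/2})=t^2+4t^3\le5t^2 .
\end{gather*}
So $\xi\le7K(t+\sigma)/d_{\min}\le\gamma/16$. Since $\F\mb h=\Ph\z/\sqrt m$, there is a $c>0$ with
\begin{equation}\label{eq:root}
\big\|\sqrt{c\,\g(\At)}-\Ph\z\big\|_2\le C\sqrt m\,(t+\sigma).
\end{equation}
Now use the second inequality in \eqref{eq:norm} and $\|\Ph\z\|_2\ge z_{\min}\sqrt m$.

(b) Apply \eqref{eq:root} to the summary $\W=\mb I$. With probability at least $1-e^{-n}$, there is a $c>0$ such that $\mb a=\sqrt{c\,\g(\A)}$ and $\mb b=\mb P^\T\z$ satisfy $\|\mb a-\mb b\|_2\le C/\rho_n$. Return to the given $\W$. The $i$-th entry of $\sqrt{\W\mb a^2}$ is $r^{-1/2}$ times the Euclidean norm of $\mb a$ restricted to $\mathcal K_i$, and likewise for $\mb b$. The triangle inequality on each of the disjoint groups gives
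\[
\big\|\sqrt{\W\mb a^2}-\sqrt{\W\mb b^2}\big\|_2\le\frac{\|\mb a-\mb b\|_2}{\sqrt r}\le\frac C{\rho_n\sqrt r}.
\]
We have $\W\mb a^2=c\,\W\g(\A)$, $\W\mb b^2=\Ph\z^2$ and $\|\sqrt{\Ph\z^2}\|_2\ge z_{\min}\sqrt m$. The second inequality in \eqref{eq:norm} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prom} and Corollary~\ref{cor:orig}}

If $t+\sigma>\kappa$, the theorem holds with $C=2/\kappa$. Otherwise both parts of Lemma~\ref{lem:random} apply, because $m\le n$, and they hold together with probability at least $1-2e^{-m}$. It remains to compare $\Ph\z^2$ with $(\Ph\z)^2$. The $i$-th entry of their difference is the variance of $z_k$ when $k$ is drawn from row $i$ of $\Ph$, which equals $\sum_{k<k'}\Ph_{ik}\Ph_{ik'}(z_k-z_{k'})^2$. Since $\D$ is diagonal, $[\Ph^\T\Ph]_{kk'}\le m\sigma$ for $k\ne k'$. Therefore
\[
\|\Ph\z^2-(\Ph\z)^2\|_1=\sum_{k<k'}[\Ph^\T\Ph]_{kk'}(z_k-z_{k'})^2\le Cm\sigma .
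\]
As $\|\Ph\z^2\|_1\ge mz_{\min}^2$, \eqref{eq:norm} gives $\|\Nm(\Ph\z^2)-\Nm((\Ph\z)^2)\|_1\le C\sigma$. The theorem follows from \eqref{eq:Delta} and the triangle inequality.

For the corollary, there is nothing to prove if $\eta=\infty$. Otherwise Assumption~\ref{as:prim} holds. The entries of $\Ph^\T\Ph/m$ are nonnegative and sum to one, so the denominator of $\tilde\eta$ is at most $1$. For $m\ge3$ we have $\log(m^2/\delta)\ge2$, and hence $\tilde\eta\ge1/\sqrt m$. Finally, $2e^{-m}\le3\delta$, so Theorem~\ref{thm:prom} gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}

Let $\tau$ be the sum in parentheses in the theorem, and note that $\tau\ge1/(\rho_n\sqrt n)$. Since $\widehat\Delta\le2$, we may assume that $\tau$ is below a small constant, in particular $\tau\le\min\{\kappa,d_{\min}/2\}$. Then $\hat\D$ and $\hat\D^{-1}$ are bounded, and Lemma~\ref{lem:random}(b) applies. Its event does not depend on the estimates, and the rest of the argument is deterministic.

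Take $\M=n\hat\D^{1/2}\hat\Q\hat\D^{1/2}$, $s=n\rho_n$ and $\F=\hat\D^{1/2}\D^{-1/2}$. Then $\diag(\hat\Up)=\hat\D^{-1}\g(\M)$, $\F\mb h=\hat\D^{1/2}\z$, and
\[
\M/s-\F\Hm\F^\T=\hat\D^{1/2}\,\frac{\hat\Q-\Q}{\rho_n}\,\hat\D^{1/2},\qquad
\F^\T\F-\mb I=\D^{-1}(\hat\D-\D),\qquad
\frac{\|\M\|_F}{s^{3/2}}\le\frac C{\sqrt{n\rho_n}}\le C\tau .
\]
So $\xi\le C\tau\le\gamma/16$. By Lemma~\ref{lem:mode}, some positive multiple $\mb y$ of $\diag(\hat\Up)$ satisfies $\|\sqrt{\mb y}-\z\|_2\le C\tau$. Hence $\|\mb y\|_{\max}\le C$ and $\|\mb y-\z^2\|_{\max}\le C\tau$, and
\[
\|\hat\Ph\mb y-\Ph\z^2\|_1\le\|\hat\Ph-\Ph\|_{1,1}\|\mb y\|_{\max}+m\|\mb y-\z^2\|_{\max}\le Cm\tau .
\]
By \eqref{eq:norm}, $\|\Nm(\hat\bth_{\rm group}-\mb 1)-\Nm(\Ph\z^2)\|_1\le C\tau$. Adding the bound of Lemma~\ref{lem:random}(b) proves the theorem.\qed

\end{document}
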